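# On the rank of polynomial solutions of parameter-dependent semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider strict conic inequalities which are affine in a positive semidefinite matrix, involve at most $k$ independent linear forms of it, depend continuously on a parameter in a compact set $K\subset\mathbb R^m$, and are solvable for each value of the parameter. We ask how small a rank can be guaranteed for a *polynomial* branch of solutions. Let $\tau(k)$ be the largest $r$ with $r(r+1)/2\le k$. When $K$ has interior points, the answer is $\tau(k+1)+m-1$ if $k+1\ge m(m-1)/2$. It always exceeds $m/2$, and it is asymptotic to $m+\sqrt{2k}$ as $k\to\infty$, uniformly in $m$. For *smooth* branches the answer is only $\tau(k+m)$. Thus polynomial dependence, which costs nothing for convex constraints, is a real restriction once the rank is bounded.

## 1 Introduction

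Large semidefinite programs with uncertain data are commonly simplified in two ways.

The first concerns the parameters. One seeks the decision variables as polynomials in the parameters, so that finitely many coefficients replace an unknown function. Bliman and Prieur [7], extending [6], justified this for general convex constraints: strict solvability at each point of a compact set implies the existence of a polynomial branch of solutions.

The second concerns the size of the unknown. By results of Barvinok [3] and Pataki [15], a feasible semidefinite program with $k$ equality constraints has a solution $X$ whose rank satisfies $r(r+1)/2\le k$. Following Burer and Monteiro [10], one may then write $X=YY^T$, where $Y$ has about $\sqrt{2k}$ columns.

Can both be done at once, and at what rank? A bound on the rank destroys convexity, so the selection argument of [7] does not apply. For one parameter, Ahmadi and El Khadir [1] study polynomial solutions without rank constraints. Bellon, Dressler, Kungurtsev, Mareček and Uschmajew [4] follow a low-rank factor along an interval, under nondegeneracy and strict complementarity assumptions which make the optimal solution unique and of constant rank. We know of no earlier rank bound for polynomial branches in several parameters.

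We show that the answer depends on the regularity required. For a smooth branch, each parameter counts as one more *constraint* in the Barvinok–Pataki bound. For a polynomial branch, each parameter may cost one more unit of *rank*, and passing to rational functions does not help. A single scalar inequality on a cube already separates the two cases.

The upper bounds adapt the dimension count for generic cost matrices of [2] and [9, Lemma 3.3]. The polynomial lower bounds use Stiefel–Whitney classes, which are classical obstructions to algebraic approximation [8, Ch. 12]. Here the rank of a branch may vary with the parameter, so its range is not a vector bundle. We handle this by the familiar device of blowing up and pushing the classes forward.

Section 2 states the results and Section 3 proves them.

## 2 Existence of low-rank solutions

Let $K\subset\mathbb R^m$, $m\ge1$, be compact and nonempty, and let $d=\dim K$ be its covering dimension. Let $\mathcal C\subset\mathbb R^n$ be a proper cone (closed, convex, pointed, with interior points), and write $\alpha<_{\mathcal C}0$ for $-\alpha\in\operatorname{int}\mathcal C$. The space $\mathbb S^N$ of real symmetric $N\times N$ matrices carries the trace inner product. Norms are Euclidean on vectors and on $\mathbb S^N$, and linear maps carry the operator norm. We study the problem

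$$\mathcal A(\delta)X+G(x,\delta)<_{\mathcal C}0,\qquad X\succeq0, \tag{1}$$

with unknowns $X\in\mathbb S^N$ and $x\in\mathbb R^p$, where $p=0$ is allowed. The linear map $\mathcal A(\delta):\mathbb S^N\to\mathbb R^n$ is continuous in $\delta\in K$. The map $G$ is continuous, and convex in $x$ for the order defined by $\mathcal C$.

The problem is *solvable* if it has a solution for each $\delta\in K$. It has *order* $k\ge1$ if $\operatorname{rank}\mathcal A(\delta)\le k$ on $K$; one may always take $k=n$. A *branch* is a pair of maps $x(\delta),X(\delta)$ satisfying (1) on $K$, and its *rank* is $\max_K\operatorname{rank}X(\delta)$.

Let $\rho_{\rm pol}(K,k)$ be the least $r$ such that every solvable problem of order $k$ on $K$, whatever $N,n,p,\mathcal C$, has a polynomial branch of rank at most $r$. Define $\rho_\infty(K,k)$ likewise with restrictions of $C^\infty$ maps on $\mathbb R^m$. Finally put

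$$\tau(k)=\max\{r\in\mathbb N: r(r+1)/2\le k\}.$$

We call $K$ *Zariski dense* if no nonzero polynomial vanishes on it.

**Theorem 1.** *Every solvable problem of order $k$ has a branch $(x,YY^T)$, where $x$ and $Y$ are polynomial and $Y$ has $\tau(k)+d$ columns. If $K$ is Zariski dense and contains a homeomorphic copy of $\mathbb{RP}^d$, then*

$$\rho_{\rm pol}(K,k)=\tau(k)+d\qquad\text{for all }k\ge1 .$$

Such sets exist for every $d$: add a Zariski dense convergent sequence, with its limit, to an embedded $\mathbb{RP}^d$. So the bound is optimal in terms of $k$ and $d$. The main result concerns the usual parameter sets, such as boxes and balls.

**Theorem 2.** *Assume that $K$ has nonempty interior in $\mathbb R^m$.*

*(a) Every solvable problem of order $k$ has a branch $(x,YY^T)$, where $x$ and $Y$ are polynomial and $Y$ has $\tau(k+1)+m-1$ columns.*

*(b) If $k+1\ge m(m-1)/2$, then $\rho_{\rm pol}(K,k)=\tau(k+1)+m-1$.*

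*(c) For all $k$ and $m$,*

$$\rho_{\rm pol}(K,k)\ \ge\ \tau(k)+\max\left\{\left\lfloor \frac m2\right\rfloor,\ \frac{km}{k+1}-2\sqrt m\right\}.$$

*The lower bounds in (b) and (c) remain true if $X$ is allowed to be rational with a denominator not vanishing on $K$, or real analytic on a convex open set containing $K$.*

By (a) and (c), $\rho_{\rm pol}(K,k)/(m+\sqrt{2k})\to1$ as $k\to\infty$, uniformly in $m$. For $k+1<m(m-1)/2$ we do not determine the exact value, but these bounds are within a factor of two.

The lower bounds concern all polynomial branches, whether factored or not. This is a real distinction. The matrix $\|\delta\|^2I-\delta\delta^T$ has rank at most two on $\mathbb R^3$, but it has no continuous factor with two columns, because the sphere is not parallelizable.

Smooth branches behave differently.

**Theorem 3.** *For every $K$ and every $k\ge1$, one has $\rho_\infty(K,k)=\tau(k+d)$. The value is the same for continuous branches.*

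The examples proving the lower bounds of Theorems 1 and 2 have continuous data, and their $n$ may exceed their order. Neither feature is needed for the gap.

**Corollary 4.** *Let $j\ge1$ and $K=[0,1]^{2j}$. There is a polynomial map $A:\mathbb R^{2j}\to\mathbb S^{j+1}$ such that the problem*

$$\langle A(\delta),X\rangle>0,\qquad X\succeq0$$

*has a smooth branch of rank at most $\sqrt{4j+2}$, while every polynomial branch has full rank $j+1$.*

The upper bounds also apply to worst-case optimal values, as in [7, Corollary 2]. Indeed, a strict upper bound on a continuous objective, affine in $X$ plus convex in $x$, is one more constraint, and raises the order by at most one.

## 3 Proof of the results

We use the following result twice.

**Theorem (Bliman–Prieur [7, Theorem 1]).** *Let $F:\mathbb R^l\times K\to\mathbb R^n$ be continuous and $\mathcal C$-convex in its first variable. If $F(\cdot,\delta)<_{\mathcal C}0$ has a solution for each $\delta\in K$, then it has a solution which is polynomial in $\delta$.*

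For semialgebraic dimension and triangulation we refer to [8]. *Generic* means outside a semialgebraic set with empty interior. A set of negative dimension is empty. Cohomology has coefficients in $\mathbb Z/2$.

### 3.1 Proof of Theorem 1

We first confine approximate solutions to the kernels of a semialgebraic family of matrices.

**Lemma 5.** *For a solvable problem of order $k$, there exist a compact semialgebraic set $Q$ with $\dim Q\le d$, continuous maps $h:K\to Q$ and $b:K\to\mathbb R^n$, a continuous semialgebraic map $Z:Q\to\mathbb S^N$ with $Z\succeq0$, a polynomial map $x^*$, and $\varepsilon>0$, such that:*

*(i) for $j\ge1$, the closed set $Q_j=\{q:\dim\ker Z(q)\ge j\}$ has dimension at most $d+k-j(j+1)/2$;*

*(ii) $(x^*(\delta),X)$ satisfies (1) whenever $X\succeq0$ and $\|\mathcal A(\delta)X-b(\delta)\|\le4\varepsilon$;*

*(iii) for each $\eta>0$ there is a polynomial map $X_\eta$ such that, on $K$,*

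$$X_\eta\succeq0,\qquad\|\mathcal AX_\eta-b\|<3\varepsilon,\qquad\langle Z\circ h,X_\eta\rangle<\eta .$$

*The same holds with $d$ replaced by $m$ and with $Q$ a closed ball of $\mathbb R^m$.*

*Proof.* Adding a small multiple of $I$ makes any solution of (1) positive definite. The Bliman–Prieur theorem therefore gives a polynomial branch $(x^*,X_0)$ with $X_0\succ0$ on $K$. Put $b=\mathcal AX_0$ and $t=\max_K\operatorname{tr}X_0$. By compactness, (ii) holds for some $\varepsilon>0$.

We next replace the data by semialgebraic ones. Take a partition of unity $(\psi_i)$ on $K$, subordinate to a fine finite cover in which each point lies in at most $d+1$ sets. Choose $\delta_i$ in the $i$-th set. Then $h=(\psi_i)$ maps $K$ into the $d$-skeleton $Q$ of a standard simplex. Put

$$A_1(q)=\sum_i q_i\mathcal A(\delta_i),\qquad\beta(q)=\sum_i q_ib(\delta_i).$$

For the last assertion of the lemma, take instead a ball $Q\supset K$, the inclusion $h$, and polynomial approximations $A_1,\beta$ of $\mathcal A,b$. The rest of the proof is the same, with $m$ in place of $d$.

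Obtain $A(q)$ from $A_1(q)$ by replacing each singular value $\sigma_i$ with $\max(\sigma_i-\sigma_{k+1},0)$, where missing singular values count as zero. The map $A$ is continuous and semialgebraic, and has rank at most $k$. At $q=h(\delta)$, the change has norm $\sigma_{k+1}\le\|A_1(q)-\mathcal A(\delta)\|$. We may thus assume

$$3t\,\|A\circ h-\mathcal A\|+\|\beta\circ h-b\|\le\varepsilon\quad\text{on }K. \tag{2}$$

Symmetric matrices of nullity at least $j$ have codimension $j(j+1)/2$. Hence the triples $(q,W,Z)$ with $W\in\operatorname{range}A(q)^T$ and $\dim\ker Z\ge j$ form a semialgebraic set of dimension at most $d+k+\dim\mathbb S^N-j(j+1)/2$. For generic $c\in\mathbb S^N$ and all $j$, the triples with $Z-W=c$ form a set of dimension at most $d+k-j(j+1)/2$. Fix such a $c$ with $I\preceq c\preceq2I$.

Put $\mu=\varepsilon^2/t$, and minimize over $X\succeq0$ the function

$$\Phi(X,q)=\|A(q)X-\beta(q)\|^2+\mu\langle c,X\rangle .$$

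Minimizers exist and form a compact subset of $\mathbb S^N\times Q$. By strict convexity of the squared norm, $A(q)X$ is the same for all minimizers at $q$. Thus

$$Z(q)=c+2\mu^{-1}A(q)^T\big(A(q)X-\beta(q)\big)$$

is well defined. It is semialgebraic, and it is continuous because its graph is compact. The optimality conditions are $Z(q)\succeq0$ and $\langle Z(q),X\rangle=0$. The choice of $c$ gives (i).

By (2), $\Phi(X_0(\delta),h(\delta))\le3\varepsilon^2$. A minimizer $X$ at $h(\delta)$ therefore has $\operatorname{tr}X\le3t$, and (2) gives $\|\mathcal A(\delta)X-b(\delta)\|\le(\sqrt3+1)\varepsilon<3\varepsilon$. So the convex inequalities in (iii) are strictly solvable at each $\delta$. A second application of the Bliman–Prieur theorem gives $X_\eta$. ∎

Call a continuous map $B$, with values in $r\times N$ matrices, *admissible* on $S\subset Q$ if $B(q)$ is injective on $\ker Z(q)$ for all $q\in S$. This means $Z+B^TB\succ0$ on $S$, which is an open condition on $B$ when $S$ is compact.

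**Lemma 6.** *If some $B$ with $r$ rows is admissible on $Q$, there is a branch $(x^*,YY^T)$ with $Y$ polynomial and with $r$ columns.*

*Proof.* Choose $\gamma>0$ with $Z+B^TB\succeq\gamma I$ on $Q$. Evaluate $Z$ and $B$ at $h(\delta)$, write $X=X_\eta(\delta)$, and define the continuous map

$$Y=XB^T(BXB^T+\eta I)^{-1/2}.$$

With $T=BX^{1/2}$, one has

$$R:=X-YY^T=\eta X^{1/2}(T^TT+\eta I)^{-1}X^{1/2}.$$

Thus $0\preceq R\preceq X$ and $BRB^T\preceq\eta I$. It follows that

$$\gamma\operatorname{tr}R\le\langle Z,R\rangle+\operatorname{tr}(BRB^T)\le(r+1)\eta .$$

For small $\eta$ we obtain $\|\mathcal A(YY^T)-b\|<4\varepsilon$ on $K$. This inequality survives a close polynomial approximation of $Y$, and Lemma 5(ii) applies. ∎

For a semialgebraic set $S\subset Q$, put

$$\omega(S)=\max\{\dim(S\cap Q_j)+j-1:\ j\ge1,\ S\cap Q_j\ne\emptyset\},$$

with $\max\emptyset=-\infty$. The pairs $(q,\ell)$, with $q\in S$ and $\ell$ a line in $\ker Z(q)$, form a set of dimension at most $\omega(S)$. Given such a pair and a polynomial map $B_0$, the equation $(B_0(q)+B_1)\ell=0$ imposes $r$ independent conditions on a constant matrix $B_1$. Consequently,

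$$\omega(S)<r\quad\Longrightarrow\quad B_0+B_1\text{ is admissible on }S\text{ for generic }B_1. \tag{3}$$

Let $s=\tau(k)$, so that $k-s(s+1)/2\le s$. For $j\le s$, one has $\dim Q_j+j-1\le d+s-1$. For $j>s$, Lemma 5(i) gives

$$\dim Q_j+j-1\le d+k-s(s+1)/2-1. \tag{4}$$

Hence $\omega(Q)<d+s$. Now (3) and Lemma 6 prove the first assertion of Theorem 1.

We turn to the lower bound. It uses the following form of Hironaka's theorem.

**Theorem (Principalization; [12], [5, Theorem 1.10]).** *Let $g_1,\dots,g_l$ be real analytic near the closure of a bounded connected open set $V\subset\mathbb R^m$, and not all identically zero on $V$. There is a proper analytic map $\pi:V'\to V$, from an $m$-dimensional analytic manifold, such that the $g_i\circ\pi$ generate a locally principal ideal. Moreover, $\pi$ restricts to a diffeomorphism between dense open sets $\pi^{-1}(V_0)$ and $V_0$.*

For a real vector bundle $E$, let $\bar w_j(E)$ be the component of degree $j$ of the inverse of its total Stiefel–Whitney class [14].

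**Lemma 7.** *Let $X$ be a real analytic map from a convex open set $\Omega\subset\mathbb R^m$ to $\mathbb S^N$. Let $\Sigma$ be a compact manifold, $f:\Sigma\to\Omega$ a continuous map, and $E\subset\Sigma\times\mathbb R^N$ a subbundle of rank $s\ge1$ with $\bar w_j(E)\ne0$. If $X(f(y))$ is injective on $E_y$ for all $y\in\Sigma$, then $X$ has rank at least $s+j$ somewhere in $\Omega$.*

*Proof.* Choose a bounded convex open set $V\supset f(\Sigma)$ with closure in $\Omega$. Let $r\ge1$ be the maximal rank of $X$ on $V$. Let $P=\mathbb{RP}^{N-1}$, let $L$ be its tautological line bundle, and put $u=w_1(L)$. We claim that

$$u^r=0\quad\text{on}\quad O=\{(\delta,\ell)\in V\times P:\ X(\delta)\ell\neq0\}. \tag{5}$$

This is clear if $r=N$, so assume $r<N$.

Choose $r$ columns of $X$ which are independent at some point of $V$, and principalize their $r\times r$ minors. Locally on $V'$, divide the pulled-back minors by a generator of their ideal. The quotients have no common zero, so they are the Plücker coordinates of a subbundle $F\subset V'\times\mathbb R^N$ of rank $r$. The range of $X(\pi(v))$ equals $F_v$ on a dense set, and is therefore contained in $F_v$ for all $v\in V'$.

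Orthogonal projection $\ell\to F_v$ defines a section of $\operatorname{Hom}(L,F)$ over $V'\times P$. If it vanishes at $(v,\ell)$, then $X(\pi(v))\ell=0$, because $X$ is symmetric. So $e=w_r(\operatorname{Hom}(L,F))$ vanishes on the inverse image of $O$ under $\bar\pi=\pi\times\mathrm{id}$.

The map $\bar\pi$ is a proper map between manifolds of equal dimension. Poincaré duality and push-forward in Borel–Moore homology define a map $\bar\pi_!$ on cohomology. It preserves degrees and commutes with restriction to open subsets of the target. Thus $\bar\pi_!e$ vanishes on $O$.

Since $V$ is convex, $H^r(V\times P)=\{0,u^r\}$. Over a small ball in $V_0$, the map $\pi$ is a diffeomorphism and $F$ is trivial, so there $\bar\pi_!e$ restricts to $u^r\neq0$. Hence $\bar\pi_!e=u^r$, which proves (5).

By hypothesis, $(y,\ell)\mapsto(f(y),\ell)$ maps the projective bundle $\mathbb P(E)$ into $O$. So $u^r=0$ on $\mathbb P(E)$. On the other hand, $H^*(\mathbb P(E))$ is free over $H^*(\Sigma)$ with basis $1,u,\dots,u^{s-1}$, and $\sum_iw_i(E)u^{s-i}=0$. By this relation, the coefficient of $u^{s-1}$ in $u^{s-1+j}$ is $\bar w_j(E)\ne0$. Therefore $r\ge s+j$. ∎

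If $K$ is Zariski dense, the rank of a polynomial branch equals the maximal rank of $X$ on $\mathbb R^m$, since minors vanishing on $K$ vanish identically. So Lemma 7 bounds the rank of the branch. The next lemma produces problems which force its hypothesis.

**Lemma 8.** *Let $\Sigma$ be a compact manifold, $f:\Sigma\to K$ continuous, and $E\subset\Sigma\times\mathbb R^N$ a subbundle. Assume that, for each $\delta$, the matrices $vv^T$ with $v\in E_y$ and $f(y)=\delta$ span a space of dimension at most $k$. Then there is a solvable problem of order $k$ whose solutions at $f(y)$ are positive definite on $E_y$, for every $y$.*

*Proof.* For $S\subset K$, put

$$\Gamma(S)=\{vv^T-I/(2N):\ v\in E_y,\ \|v\|=1,\ f(y)\in S\}.$$

Each $\Gamma(\delta)$ spans a space of dimension at most $k$, being the image of the corresponding $vv^T$ under the linear map $M\mapsto M-(\operatorname{tr}M)I/(2N)$.

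Let $\nu=\dim\mathbb S^N$ and $\alpha=1/(8\nu N)$. By compactness, each $\delta_0$ has a neighborhood $U$ such that $\Gamma(U)$ lies within distance $\alpha$ of $\operatorname{span}\Gamma(\delta_0)$. Choose a finite partition of unity $(\psi_i)$ with supports $S_i$ so small that, for each $\delta$, all the $S_i$ containing $\delta$ lie in one such $U$.

In the compact set $\Gamma(S_i)$, choose a basis $(W_{il})_l$ of its span which has maximal volume. By Cramer's rule, every element of $\Gamma(S_i)$ has coordinates in $[-1,1]$ in this basis. Define a self-adjoint operator $\Lambda(\delta)$ on $\mathbb S^N$ by

$$\langle\Lambda(\delta)H,H\rangle=\nu\sum_i\psi_i(\delta)\sum_l\langle W_{il},H\rangle^2 .$$

This quadratic form dominates $\langle W,H\rangle^2$ for every $W\in\Gamma(\delta)$. It is at most $\nu^2\alpha^2\|H\|^2$ on a subspace of codimension at most $k$, namely $\Gamma(\delta_0)^\perp$ for a suitable $\delta_0$.

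Let $\varphi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\nu^2\alpha^2]$ and to $1$ on $[4\nu^2\alpha^2,\infty)$. Then $J(\delta)=\varphi(\Lambda(\delta))$ is continuous and has rank at most $k$. Moreover,

$$|\langle W,H-J(\delta)H\rangle|\le2\nu\alpha\|H\|=\|H\|/(4N)\qquad\text{for }W\in\Gamma(\delta).$$

Consider the second-order cone constraint $\|J(\delta)(X-I)\|<1/4$. It has order $k$, and $X=I$ solves it. Let $X\succeq0$ be any solution, and let $W=vv^T-I/(2N)\in\Gamma(\delta)$. Since $\operatorname{tr}W=1/2$ and $\|W\|\le1$,

$$v^TXv=\frac{\operatorname{tr}X}{2N}+\frac12+\langle W,X-I\rangle>\frac{\operatorname{tr}X}{2N}+\frac14-\frac{\operatorname{tr}X+\sqrt N}{4N}\ge0 .$$

This proves the lemma. ∎

Take $\Sigma=\mathbb{RP}^j$ and $E=L\oplus\mathbb R^{s-1}\subset\mathbb R^{j+s}$, with $L$ the tautological line bundle. Then $\bar w_j(E)=w_1(L)^j\neq0$. If the fibers of $f$ have at most $\kappa$ points, the spans in Lemma 8 have dimension at most $s(s-1)/2+\kappa s$. So, if $K$ is Zariski dense and such a map $f:\mathbb{RP}^j\to K$ exists, Lemmas 7 and 8 give

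$$s(s-1)/2+\kappa s\le k\quad\Longrightarrow\quad\rho_{\rm pol}(K,k)\ge s+j. \tag{6}$$

The choice $j=d$, $\kappa=1$, $s=\tau(k)$ completes the proof of Theorem 1.

### 3.2 Proof of Theorem 2

**Part (a).** If $\tau(k+1)>\tau(k)$, Theorem 1 applies. Assume therefore that $\tau(k+1)=\tau(k)=s$, and put $r=s+m-1$. Use Lemma 5 with $Q$ a ball.

Now $k-s(s+1)/2\le s-1$. Hence $\dim Q_{s+1}\le m-2$, and (4), with $m$ in place of $d$, gives

$$\omega(S)<r\quad\text{if }\dim S\le m-1\text{ or }S=Q\setminus Q_s. \tag{7}$$

It remains to deal with the $m$-dimensional part of $Q_s$, which we do by collapsing it.

Triangulate a larger ball semialgebraically, with $Q_s$ and $Q_{s+1}$ as subcomplexes. Call two $m$-simplices adjacent if they share a facet. The adjacency graph is connected, and each facet belongs to at most two $m$-simplices. List the $m$-simplices of $Q_s$ as $\Delta_1,\dots,\Delta_M$, in nonincreasing order of graph distance to the $m$-simplices outside $Q_s$. Let $F_i$ be a facet which $\Delta_i$ shares with a simplex at smaller distance. Then $F_i$ is not a facet of any $\Delta_l$ with $l<i$.

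Remove from $Q_s$ the relative interiors of all the $\Delta_i$ and $F_i$. What remains is a subcomplex $K_0$ of dimension at most $m-1$. By (3) and (7), some constant $B$ is admissible on $K_0$. We extend $B$ successively to $K_i=K_{i-1}\cup\Delta_i$.

Use barycentric coordinates $\lambda_0,\dots,\lambda_m$ on $\Delta_i$, with $F_i=\{\lambda_0=0\}$, and put $\lambda_*=\min_{l\ge1}\lambda_l$. By the chosen ordering,

$$K_{i-1}\cap\Delta_i=\{\lambda_*=0\}.$$

Tietze's theorem extends $B$ from this set to $\Delta_i$. The extension is admissible on $\{\lambda_*\le\zeta\}$ for some $\zeta\in(0,1/m)$.

The simplex $D=\{\lambda_*\ge\zeta\}$ does not meet $Q_{s+1}$, which is a subcomplex of dimension at most $m-2$. So $\ker Z$ is a vector bundle of rank $s$ on $D$. Since $D$ is contractible, there is a continuous map $U:D\to O(N)$ whose first $s$ columns span $\ker Z$.

Let $g$ be the retraction of $D$ onto $\{\lambda_*=\zeta\}$ which subtracts $\lambda_*-\zeta$ from each of $\lambda_1,\dots,\lambda_m$ and adds the total to $\lambda_0$. Redefine $B$ on $D$ as

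$$q\mapsto B(g(q))\,U(g(q))\,U(q)^T .$$

This agrees with the previous map on $\{\lambda_*=\zeta\}$. It is admissible, since $U(g(q))U(q)^T$ maps $\ker Z(q)$ onto $\ker Z(g(q))$.

After $M$ steps, $B$ is admissible on $Q_s$. A close polynomial approximation $B_0$ is still admissible there. By (3) and (7), adding a small generic constant makes it admissible on $Q\setminus Q_s$ as well. Lemma 6 now proves (a).

**Part (c).** The set $K$ contains a ball, so it is Zariski dense. By Whitney's embedding theorem it contains a copy of $\mathbb{RP}^{\lfloor m/2\rfloor}$. Thus (6), with $\kappa=1$, gives $\rho_{\rm pol}\ge\tau(k)+\lfloor m/2\rfloor$.

For $\kappa\ge1$, put $j=m-1-\lfloor m/(\kappa+1)\rfloor$. Then $(\kappa+1)j<\kappa m$. The classical general position argument gives a map $\mathbb{RP}^j\to\mathbb R^m$ whose fibers have at most $\kappa$ points, as follows. Realize $\mathbb{RP}^j$ as the algebraic set of rank-one orthogonal projectors. Polynomial maps of degree at most $\kappa$ take arbitrary values at $\kappa+1$ distinct points, so those identifying the points form a subspace of codimension $\kappa m$. The tuples of points form a set of dimension at most $(\kappa+1)j$. A generic map therefore identifies none of them.

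Rescale this map into $K$. By (6),

$$\rho_{\rm pol}\ge s+m-1-\frac{m}{\kappa+1}\qquad\text{whenever }s\ge1\text{ and }s(s-1)/2+\kappa s\le k .$$

If $\tau(k)\ge\lfloor\sqrt m\rfloor$, take $\kappa=\lfloor\sqrt m\rfloor$ and $s=\tau(k)-\kappa+1$. The condition holds because $\kappa s\le s+(s+1)+\dots+\tau(k)$, and we get $\rho_{\rm pol}\ge\tau(k)+m-2\sqrt m$. Otherwise take $s=1$ and $\kappa=k$, which gives

$$\rho_{\rm pol}\ge\frac{km}{k+1}\ge\tau(k)+\frac{km}{k+1}-\sqrt m .$$

This proves (c).

**Part (b).** We need a construction in which parameters take the place of constraints.

**Lemma 9.** *Let $T\subset K$ be compact, and let $0\le a<s(s+1)/2$. Suppose that the following are given, continuously in $\delta\in T$:*

- *an orthogonal projector $\Pi$ of rank $s$ in $\mathbb R^N$;*
- *orthonormal traceless matrices $H_1,\dots,H_a\in\mathbb S^N$ with $\Pi H_i\Pi=H_i$;*
- *a vector $\theta\in\mathbb R^a$ with $\|\theta\|\le1$.*

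*Put $z=(\langle H_i,X\rangle)_{i\le a}$. There is a solvable problem of order $s(s+1)/2-a$ on $K$ whose solutions $X$ at points of $T$ satisfy:*

*(i) if $\|\theta\|=1$, then $\theta\cdot z>0$;*

*(ii) if $z=0$, then $X$ is positive definite on the range of $\Pi$.*

*Proof.* The possible tuples $(\Pi,H_1,\dots,H_a)$ form a compact smooth manifold, which is a neighborhood retract. So all the data extend continuously to a neighborhood of $T$ in $K$. Let $\chi:K\to[0,1]$ be continuous, supported in that neighborhood, and equal to $1$ on $T$. Put

$$X^\circ=\Pi X\Pi-\frac{\langle\Pi,X\rangle}{s}\,\Pi-\sum_iz_iH_i ,$$

and consider the second-order cone constraint

$$\|\chi sX^\circ\|<\chi\big(\theta\cdot z+(1-\|\theta\|)\langle\Pi,X\rangle\big)+1-\chi .$$

The matrix $X^\circ$ ranges over a space of dimension $s(s+1)/2-1-a$, which gives the stated order. Where $\chi=0$, every $X$ satisfies the constraint. Elsewhere, $X=\Pi+\sum_i\theta_iH_i\succeq0$ does, since then $X^\circ=0$ and $z=\theta$.

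Property (i) is immediate. If $z=0$ at a point of $T$, then $\|X^\circ\|<\langle\Pi,X\rangle/s$, which gives (ii). ∎

Let $s=\tau(k+1)$. The hypothesis of (b) says that $s\ge m-1$. If $s=1$, then $m\le2$, and (b) follows from (a) and (c). So assume $s\ge2$.

Embed $T=(\mathbb{RP}^1)^{m-1}\times[-1,1]$ smoothly in $K$, and let $\theta$ be the last coordinate. Let

$$E=L_1\oplus\dots\oplus L_s\subset(\mathbb R^2)^s,$$

where $L_i$ is the tautological line of the $i$-th factor for $i<m$, and a constant line for $i\ge m$. Then

$$\bar w_{m-1}(E)=w_1(L_1)\cdots w_1(L_{m-1}),$$

and this class evaluates to $1$ on the torus $\{\theta=1\}$.

Apply Lemma 9 with $a=1$. Take for $\Pi$ the projector onto $E$, and for $H_1$ the normalized difference of the projectors onto $L_1$ and $L_2$. The resulting problem has order $k$, because $s(s+1)/2-1\le k$.

Along a polynomial branch, $z$ is a smooth function on $T$. It is positive where $\theta=1$ and negative where $\theta=-1$. By Lemma 9(ii) and compactness, $X$ is positive definite on $E$ wherever $|z|$ is small enough. Choose a regular value $\zeta$ of $z$ sufficiently close to $0$. Then $\Sigma=\{z=\zeta\}$ is a closed hypersurface in the interior of $T$, and $X$ is positive definite on $E$ along $\Sigma$.

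Together with $\{\theta=1\}$, the hypersurface $\Sigma$ bounds $\{z\ge\zeta\}$. Hence $\bar w_{m-1}(E)$ evaluates to $1$ on $\Sigma$. By Lemma 7, the branch has rank at least $s+m-1$. With (a), this proves (b).

Finally, suppose that $X$ is analytic on a convex open set containing $K$. Its rank on $K$ equals its maximal rank, because $K$ has interior points, so the arguments for (b) and (c) apply unchanged. If $X$ is rational, apply Lemma 7 to its numerator. This completes the proof of Theorem 2.

### 3.3 Proof of Theorem 3

Let $r=\tau(k+d)$. If $N\le r$, any polynomial branch has rank at most $r$, so assume $N>r$. In Lemma 5 the set $Q_{r+1}$ is empty. Hence there is $\gamma>0$ such that every $Z(q)$ has at least $N-r$ eigenvalues not smaller than $\gamma$.

A unit vector $v$ in the span of the corresponding eigenvectors of $Z(h(\delta))$ satisfies $\gamma vv^T\preceq Z(h(\delta))$. Thus $v^TX_\eta(\delta)v<\eta/\gamma$. By the min–max principle, at most $r$ eigenvalues of $X_\eta(\delta)$ exceed $\eta/\gamma$.

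Choose a smooth function $\varphi:\mathbb R\to[0,\infty)$ which vanishes on $(-\infty,\eta/\gamma]$ and satisfies $|\varphi(\lambda)-\lambda|\le2\eta/\gamma$ for $\lambda\ge0$. The matrix function $\varphi(X_\eta)$ is smooth and positive semidefinite, and has rank at most $r$ on $K$. On $K$ it is within $2\sqrt N\eta/\gamma$ of $X_\eta$. For small $\eta$, Lemma 5(ii) shows that it defines a branch. So $\rho_\infty\le r$.

For the converse we use a classical characterization of dimension.

**Theorem ([13, Theorems VI.4 and VI.5]).** *If $\dim K\ge a\ge1$, there are a closed set $F\subset K$ and a continuous map $\theta:F\to S^{a-1}$ such that no map homotopic to $\theta$ extends to a continuous map $K\to S^{a-1}$.*

Put $a=\max\{0,\,r(r+1)/2-k\}$. Then $a\le d$ and $a<r(r+1)/2$. If $a\ge1$, take $\theta$ from this theorem and extend it to a map from $K$ to the unit ball. Apply Lemma 9 with $T=K$, $N=s=r$, $\Pi=I$ and constant matrices $H_i$. This gives a solvable problem of order $k$.

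Along any continuous branch, $z$ vanishes somewhere. This is trivial if $a=0$. If $a\ge1$ and $z$ had no zero, then $z/\|z\|$ would be defined on $K$, and homotopic to $\theta$ on $F$ by Lemma 9(i), a contradiction. At a zero of $z$, Lemma 9(ii) shows that $X$ has rank $r$. This proves Theorem 3.

### 3.4 Proof of Corollary 4

Put $N=j+1$. Choose an embedding $f:\mathbb{RP}^j\to K$, and let $P_y$ be the orthogonal projector onto the line $y$. Extend the map

$$f(y)\mapsto P_y-I/(2N)$$

continuously to $K$, with values in the affine space of symmetric matrices of trace $1/2$. Let $A$ be a polynomial approximation with uniform error less than $1/(2N)$ in operator norm. Then $\operatorname{tr}A>0$ on $K$, and $A(f(y))\preceq P_y$ for all $y$.

The problem has order one and is solved by $X=I$. Theorem 3 gives a smooth branch of rank at most $\tau(2j+1)\le\sqrt{4j+2}$.

Every branch satisfies $\langle P_y,X(f(y))\rangle>0$. If it is polynomial, Lemma 7, applied to the tautological line bundle of $\mathbb{RP}^j$, shows that its rank is $j+1$. This proves Corollary 4.
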